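# A Short Proof that Flat-rate Pricing Outperforms Usage-based Pricing in an Uncongested WiFi Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Huang and Shou studied a WiFi monopolist with no congestion or usage cost, whose users have utility $\theta\ln(1+kd)$ for usage $d\in[0,1]$, with $\theta$ uniform on $[0,1]$. Their main theorem says that the best flat fee earns strictly more than the best usage-based price, and that the gap grows with $k>0$. This paper gives a short, self-contained proof. First, we write the revenue of any usage-based price as an average of flat-fee revenues. Second, we observe that when $k$ falls, the provider can move every term of this average toward the best flat fee. The proof needs no price regimes, no formula for the optimal usage-based price, and no differentiation. As a supplement, we replace the numerical step in their theorem on global WiFi bargaining ($k=1$, fixed local fee) by a threshold argument.

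## 1 Introduction

A WiFi provider can sell unlimited access for a flat fee, or charge by connection time. Metering brings in light users, while a flat fee lets every subscriber use the service fully. Duan, Huang and Shou [1] compared the two schemes in the model recalled in Section 1.2. Their main result, [1, Theorem 1], is that the flat fee wins, by a margin that grows with the elasticity parameter $k$.

Their proof is a calculation. It separates two price regimes, integrates over the user classes in each, and solves both optimization problems. It then differentiates the ratio of the optimal revenues, uses an inequality for the sign of the derivative, and takes a limit at $k=0$. This leads to our question: *can the two schemes be compared without solving the usage-based pricing problem?*

Our results are as follows.

- *A usage-based price earns an average of flat-fee revenues.* Sections 2 and 3 establish this with one formula valid at every price.
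- *The whole theorem follows from this formula.* Section 4 proves that the flat fee is strictly better for all $k>0$. It also proves that the gap is strictly increasing, both as a ratio and as a difference.
- *A threshold for the global WiFi price.* Section 5 treats [1, Theorem 2], whose original proof relies on a plot. The main proof does not depend on this supplement.

We assume no result of [1], and we do not revisit its congestion and duopoly models.

### 1.1 Related Work

Earlier work falls into three groups. The first compares flat and metered tariffs in particular models, with transaction costs [2] or congestion [3], for example. The closest paper is [1], to which the model and the theorems reproved here are due.

The second group concerns optimal selling mechanisms. Myerson [4] and Riley and Zeckhauser [5] showed that a posted price is optimal for selling one good to one buyer. Reading $\ln(1+kd)/\ln(1+k)$ as an allocation probability, their theorem shows that the flat fee is weakly better. Strictness and the dependence on $k$ require further argument. Viewing a mechanism as a mixture of posted prices is also a standard idea (see, e.g., [6]).

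The third group computes revenue by counting the buyers of each successive unit. This is the demand-profile method of Wilson [7], and a similar decomposition is used for divisible goods in [8].

Our averaging formula is an explicit instance of these classical ideas, proved here directly. The step we have not seen elsewhere is the contraction in Section 4, which obtains the monotonicity in $k$ from the same formula.

### 1.2 Taxonomy

The market is that of [1].

- *Provider:* A monopolist with coverage $G\in(0,1)$, no congestion and no usage cost. It announces a price in Stage I, and users respond in Stage II.
- *Users:* A population of mass $N>0$, with types $\theta$ uniform on $[0,1]$. Usage $d\in[0,1]$ is worth $G\theta\ln(1+kd)$, where $k>0$. Staying out gives payoff zero.
- *Pricing schemes:* A usage-based price $p\ge0$ charges $Gpd$. A flat fee $P\ge0$ buys any amount of usage.
- *Equilibrium revenues:* $U(k)$ and $F(k)$ are the largest usage-based and flat-rate revenues. In Sections 2–4, all revenues are divided by $NG$.
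- *Revenue curve:* $R(t)=t\Pr(\theta>t)=t(1-t)^+$ for $t\ge0$. Since $t(1-t)=\frac14-(t-\frac12)^2$, this curve rises strictly on $[0,\frac12]$, falls strictly on $[\frac12,1]$, and is zero afterward.

## 2 Usage-based Pricing as an Average

### 2.1 Stage II: Users' Payments

A zero price earns nothing, so write $p=ka$ with $a>0$. Choosing $d\in[0,1]$ is the same as choosing $x=a(1+kd)$ in $[a,(1+k)a]$. Per unit of coverage, the user pays $pd=x-a$ and has payoff

$$
\theta\ln\frac xa-(x-a)=\int_a^x\Big(\frac\theta t-1\Big)\,dt .
$$

The integrand is positive for $t<\theta$ and negative for $t>\theta$. Hence the user's optimal payment is the length of the part of $[a,(1+k)a]$ that lies below $\theta$.

### 2.2 Stage I: The Provider's Revenue

Averaging this length over $\theta$ and substituting $t=a(1+k)^z$ gives the revenue

$$
\int_a^{(1+k)a}\Pr(\theta>t)\,dt=\ln(1+k)\int_0^1R\big(a(1+k)^z\big)\,dz. \tag{1}
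$$

It is continuous in $a\ge0$, positive for $0<a<1$, and zero otherwise. We have thus proved the following.

**Proposition 1.** *The usage-based price $p=ka$ earns the revenue (1). The maximum $U(k)$ is positive and is attained at some $a\in(0,1)$.*

## 3 Flat-rate Pricing as a Single Cutoff

Write the fee as $P=Gt\ln(1+k)$. In Stage II a subscriber takes $d=1$, so the subscribers are the types above $t$. The Stage I revenue is therefore $\ln(1+k)R(t)$, which is largest at $t=\frac12$.

**Proposition 2.** *The flat fee with cutoff $t$ earns $\ln(1+k)R(t)$. In particular, $F(k)=\frac14\ln(1+k)$.*

## 4 Flat-rate Outperforms Usage-based Pricing

Fix $k>0$, let $ka$ be an optimal usage-based price, and put $t_z=a(1+k)^z$. Propositions 1 and 2 give

$$
\frac{U(k)}{F(k)}=4\int_0^1R(t_z)\,dz. \tag{2}
$$

*An average is below the peak.* We have $R(t_z)<\frac14$ except for at most one $z$. Hence $U(k)<F(k)$.

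*A smaller $k$ brings the average closer to the peak.* Let $0<k'<k$, and write $1+k'=(1+k)^\lambda$ with $0<\lambda<1$. In the market with parameter $k'$, charge $k'a'$, where $a'=a^\lambda(\frac12)^{1-\lambda}$. The cutoffs in (1) become

$$
t'_z=a'(1+k')^z=t_z^{\,\lambda}\,\big(\tfrac12\big)^{1-\lambda}.
$$

This weighted geometric mean lies between $t_z$ and the peak $\frac12$, so $R(t'_z)\ge R(t_z)$. The inequality is strict whenever $t_z<1$ and $t_z\ne\frac12$. That holds for all small $z>0$, because $a<1$. Therefore

$$
\frac{U(k')}{F(k')}\ \ge\ 4\int_0^1R(t'_z)\,dz\ >\ 4\int_0^1R(t_z)\,dz\ =\ \frac{U(k)}{F(k)} .
$$

So $F/U$ is strictly increasing. So is $F-U=F\cdot(1-U/F)$, as a product of two positive, strictly increasing functions. This completes the proof of the main theorem.

**Theorem 1** ([1, Theorem 1]). *In the market of Section 1.2, $F(k)>U(k)$ for every $k>0$. Both the ratio $F(k)/U(k)$ and the difference $F(k)-U(k)$ are strictly increasing in $k$.*

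The uniform distribution enters only through the shape of $R$. Take any continuous distribution function on $[0,1]$ for which $t\Pr(\theta>t)$ rises strictly up to some $t^*\in(0,1)$ and falls strictly on $[t^*,1]$. The same proof applies, with $t^*$ in place of $\frac12$ and $R(t^*)$ in place of $\frac14$.

## 5 A Threshold for the Global WiFi Price

We now turn to the bargaining model of [1, Section 6]. Here $k=1$, and the local provider keeps its optimal flat fee $G\ell$, where $\ell=\frac12\ln2$. A global provider resells the same network at a usage-based price $p\ge0$, and passes a fraction $\eta\in[0,1]$ of its receipts to the local provider.

Local users take the better offer. A mass $T>0$ of travelers, with the same preferences and type distribution, can use only the global service. The providers choose $(p,\eta)$ to maximize the product of their revenue gains over not cooperating.

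Theorem 2 of [1] asserts that $\ell<p\le\frac12$ provided local users are not too few compared with travelers. That condition is not quantified there, and the last step is checked numerically. The following statement makes it precise.

**Theorem 2.** *In this model the bargaining problem has a solution. There is a constant $\gamma\in(2,\infty)$, independent of $N$, $T$ and $G$, with the following properties. If $T<\gamma N$, every solution has $\ell<p\le\frac12$. If $T>\gamma N$, every solution has $p=\frac13$.*

The proof is in Appendix A. In particular, the conclusion of [1] holds whenever there are at most twice as many travelers as local users.

## 6 Conclusion

In the uncongested model of [1], a usage-based price earns the average of flat-fee revenues over a range of cutoffs. On a logarithmic scale, this range has width $\ln(1+k)$. The average is below the peak because the width is positive, and the best average falls as the width grows. These two observations are the two assertions of the main theorem. A natural next question is whether a similar comparison can locate the congestion level at which metering becomes preferable.

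## Appendix A: Proof of Theorem 2

Divide all payments by $G$. Let $A(p)$ be a traveler's mean payment, and let $B(p)$ be a local user's mean payment to the two providers together. By (1), $A(p)=\int_p^{2p}(1-t)^+dt$. Thus

$$
A(p)=\tfrac16-\tfrac32\big(p-\tfrac13\big)^2\quad\text{for }p\le\tfrac12,\qquad A(p)<A\big(\tfrac12\big)=\tfrac18\quad\text{for }p>\tfrac12 .
$$

**Local users' choices.** The advantage of the flat fee to type $\theta$ is

$$
D(\theta)=\min_{0\le d\le1}\Big\{\theta\ln\frac{2}{1+d}+pd-\ell\Big\}.
$$

It is nondecreasing in $\theta$, and strictly increasing while the minimizing $d$ is below $1$. So, apart from at most one type, an indifferent user has $d=1$ and pays the same under both offers. By dominated convergence, $B$ is continuous.

If $p\le\ell$, full usage costs no more than the flat fee, so $B(p)=A(p)$. If $p\ge\frac12$, then $pd\ge\frac12\ln(1+d)$, so the payoff from the global service is at most $(\theta-\frac12)\ln(1+d)$. Types below $\frac12$ then buy nothing, and types above $\frac12$ take the flat fee, which gives them $(\theta-\frac12)\ln2$. Hence $B(p)=\ell/2$.

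**Bargaining.** The two providers' gains add up to

$$
S(p)=TA(p)+N\big(B(p)-\ell/2\big).
$$

The local provider gains no subscribers, so the global provider's receipts are at least $S(p)$. If $S(p)>0$, some $\eta\in[0,1]$ therefore splits it equally, and the best product is $S(p)^2/4$. If $S(p)\le0$, the product is at most zero, since the global provider's gain is nonnegative.

Now $S(\frac12)=T/8>0$, and $S(p)<T/8$ for $p>\frac12$. Hence the agreed prices are exactly the maximizers of the continuous function $S$ on $[0,\frac12]$.

**The threshold.** On $[0,\ell]$ the unique maximizer is $\frac13$, where $A=B=\frac16$. For $p\in(\ell,\frac12]$, the difference $S(p)-S(\frac13)$ has the sign of $g(p)-T/N$, where

$$
g(p)=\frac{B(p)-\frac16}{\frac32\,(p-\frac13)^2}.
$$

Both assertions follow with $\gamma=\sup_{\ell<p\le1/2}g(p)$. This is finite because $B\le\frac12$ on this range and $\ell>\frac13$.

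To see that $\gamma>2$, take $p=3\ell/(2+5\ln\frac65)$, so that $0.3570<p<0.3571$. The type $\tau=5p/3$ would use $d=\frac23$, and $D(\tau)=\tau\ln\frac65+\frac23p-\ell=0$. Types in $(p,\tau)$ therefore pay $\theta-p$, and types above $\tau$ pay $\ell$. Since $\ell>0.3465$,

$$
B(p)=\tfrac29p^2+\ell\big(1-\tfrac53p\big)>0.1685,\qquad \tfrac32\big(p-\tfrac13\big)^2<0.0009 .
$$

Thus $g(p)>2$. ∎
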